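# The Exact Gain from Bagging Binary Predictors for Time Series

Claude

*Autonomous unpublished manuscript*

## Abstract

Bagging by majority vote is a common way to stabilize a sign forecast. For forecasts built from a quantile regression on $n$ dependent observations, Lee and Yang (2006) state that it changes the expected asymmetric cost by $O_p(n^{-1})$. This leaves the sign and the true size of the effect open. We determine both for smooth Markov time series and the block bootstrap, allowing block lengths up to $n^{1/2-\gamma}$. If the quantile model is correct, the vote strictly lowers the average cost, by an explicit multiple of $n^{-3/2}$. With finitely many bootstrap samples, it helps when their number is above an explicit multiple of $\sqrt n$ and hurts when it is below. If the model is misspecified, a term of order $n^{-1}$ appears, which we also compute.

**Key Words:** Bagging, Binary prediction, Block bootstrap, Majority voting, Quantile regression, Second-order expansion.

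**JEL Classification:** C14, C22, C53.

## 1 Introduction

A forecast that is sensitive to its training sample can often be improved by combining its versions over resampled training sets. This is the bagging method of Breiman (1996). Bühlmann and Yu (2002) explain its success by the smoothing of hard thresholds. Buja and Stuetzle (2006) and Friedman and Hall (2007) study its effect on the nonlinear part of a smooth statistic.

Lee and Yang (2006) apply bagging to sign forecasts obtained from regression quantiles, and Lee and Yang (2008) examine further variants. Since the forecast must be binary, the bootstrap predictors are combined by a vote, and the result is again a hard threshold. The main result of the 2006 paper, its Proposition 5, says that the conditional expected costs with and without bagging differ by $O_p(n^{-1})$. It does not say which cost is smaller.

The closest related results concern independent data. Knight and Bassett (2002) compare the Bahadur–Kiefer remainders of ordinary and resampled quantile estimators, and the idea that resampling smooths this remainder is theirs. Fernandes, Guerre and Horta (2021) show that kernel smoothing lowers the variance of the linear term of a regression quantile. Portnoy (2012) obtains a normal approximation with error $n^{-1/2}$ up to logarithms, and Franguridi, Gafarov and Wüthrich (2020) study the second-order bias. For other classifiers, Hall and Samworth (2005) analyze bagged nearest neighbors, and Cannings and Samworth (2017) find an effect of order $1/J$ from using only $J$ votes.

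These results do not rank the two sign forecasts. Their probabilities of predicting a rise differ only at order $n^{-1/2}$. Terms that are usually discarded have the same order, including those due to the discreteness of the score.

In this paper we compute that difference with error $o(n^{-1/2})$, uniformly near the decision boundary. The exact worst-case and average gains follow. We know of no earlier result that gives their sign or exact order, even for independent data. Our smoothness and moment conditions are stronger than those of Lee and Yang.

Section 2 defines the predictors and Section 3 states the results. Section 4 describes the geometry of the unbagged predictor, Section 5 shows how the vote changes it, and Section 6 evaluates the change. Section 7 concludes.

## 2 Binary Prediction

### 2.1 Cost function

We predict $\mathbf 1(Y_{t+1}>0)$ from $X_t$. A missed rise costs $\alpha\in(0,1)$ and a false alert costs $1-\alpha$. Let
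$$M(x)=\Pr(Y_{t+1}>0\mid X_t=x)-(1-\alpha).$$
The expected cost of a prediction $G\in\{0,1\}$ at $x$ is $\alpha\Pr(Y_{t+1}>0\mid X_t=x)-M(x)G$.

### 2.2 Unbagged and bagged predictors

Let $z_t=z(X_{t-1})\in\mathbb R^k$ be the regressors. Put $\psi(u)=\alpha-\frac12+\frac12\operatorname{sign}u$, with $\operatorname{sign}0=0$, and $\rho_\alpha(u)=u\psi(u)$. Let $\hat\beta$ minimize $\sum_{t=1}^n\rho_\alpha(Y_t-z_t'\theta)$ over a compact set $\Theta$, and let $\beta$ minimize its expectation. Write
$$u_t=Y_t-z_t'\beta,\qquad Q(x)=z(x)'\beta,\qquad \hat G(x)=\mathbf 1(z(x)'\hat\beta>0).$$

We use the circular block bootstrap. The pairs $(Y_t,z_t)$ are placed on a circle, and $m=\lceil n/\ell\rceil$ blocks of length $\ell$ are drawn independently and uniformly. Stars denote bootstrap quantities. The bagged predictor $\hat G^B(x)$ is the majority vote of $J$ bootstrap copies of $\hat G(x)$. For $J=\infty$ it is $\mathbf 1(\hat p>1/2)$, where $\hat p=\Pr^*(\hat G^*(x)=1)$.

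As in equations (22)–(23) of Lee and Yang (2006), we hold $x$ fixed and average over the training sample. The reduction in expected cost due to bagging is then
$$\Delta_n(x)=M(x)\big[\Pr(\hat G^B(x)=1)-\Pr(\hat G(x)=1)\big].\tag{1}$$

## 3 Asymptotic Gain from Bagging

### 3.1 Assumptions and constants

**Assumption 1.** $Y_t$ is the first coordinate of a strictly stationary Markov chain $W_t$ of order $p\ge1$ in a Euclidean space. The transition density is positive. Its logarithm is $C^2$ in all arguments, with first and second derivatives of polynomial growth.

**Assumption 2.** $W_t$ has all moments, and its $\beta$-mixing coefficients decay faster than every power.

**Assumption 3.** $X_t$ is a subvector of $(W_t,\dots,W_{t-p+1})$. The vector $z(\cdot)$ consists of $k\ge2$ linearly independent polynomials, the first of which is 1.

**Assumption 4.** $\beta$ is interior to $\Theta$, and the long-run variance $\Omega$ of $z_t\psi(u_t)$ is positive definite.

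**Assumption 5.** $1\le\ell\le n^{1/2-\gamma}$ for a fixed $\gamma\in(0,1/2]$. The number $J$ is odd or infinite, and $\liminf J/\sqrt n>0$.

The quantile model may be misspecified, and some coordinates of $W_t$ may be unobserved. The assumptions cover Lee and Yang's regressors $(1,Y_t,Y_t^2)$ and their autoregressions with normal-mixture innovations. They exclude their ARCH design, which lacks high moments.

Let $f_t$ be the density of $u_t$ given all coordinates of the process other than $Y_t$. It is proportional to a product of $p+1$ transition densities. So the first two derivatives of $\log f_t$ are bounded by a polynomial in $u$ and the neighboring states. Since $f_t$ integrates to one, the same holds for $f_t$ and its derivatives $\dot f_t,\ddot f_t$.

For a function $F$ of the path, let $F^{(t)}$ be its value when $Y_t$ is replaced by $z_t'\beta$. Put $\mathbb E_0F=\mathbb E[f_t(0)F^{(t)}]$. If $F$ depends only on $X_{t-1}$, then $f_t$ may be replaced here by the density of $u_t$ given $X_{t-1}$.

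With $U=\sum_{t=1}^\ell z_t\psi(u_t)$, define
$$H=\mathbb E_0z_tz_t',\quad \Omega_\ell=\frac{\mathbb EUU'}{\ell},\quad \Gamma(\theta)=\frac{\mathbb E(\theta'U)^3}{\ell},\quad V_t=\sum_{|j|<\ell}\Big(1-\frac{|j|}\ell\Big)z_{t+j}\psi(u_{t+j}).$$
For a given $x$, define
$$a=H^{-1}z(x),\quad \sigma^2=a'\Omega a,\quad \omega^2=a'\Omega_\ell a,\quad e=\Omega_\ell a/\omega^2,\quad P=I-ea',$$
$$\tau_t^2=z_t'H^{-1}(\Omega_\ell-\omega^2ee')H^{-1}z_t,\qquad \tau_t\ge0 .$$
The constants in our results are
$$\kappa=\frac1{\sqrt\pi}\,\mathbb E_0\big[(a'z_t)^2\tau_t\big],\qquad \kappa_J=\kappa-\frac{\pi\omega^2\sqrt n}{2J},\tag{2}$$
and $b=b_1+b_2$, where
$$b_1=-\frac{\Gamma(a)}{6\omega^2}-\mathbb E_0\big[(a'z_t)\,z_t'H^{-1}PV_t\big],\qquad b_2=-\frac12\mathbb E\big[\dot f_t(0)(a'z_t)\tau_t^2\big].\tag{3}$$

By mixing and $\mathbb Ez_t\psi(u_t)=0$, these constants are bounded and continuous on compact sets of $x$, uniformly in $\ell$. Each $\Omega_\ell$ is positive definite, because $\psi(u_\ell)$ is nondegenerate given the past. Also $\Omega_\ell\to\Omega$. Both $a'z_t$ and $\tau_t^2$ are nonzero polynomials in $X_{t-1}$, since the matrix in $\tau_t^2$ has rank $k-1\ge1$. Hence **$\kappa$ is strictly positive**, uniformly in $\ell$ and on compact sets of $x$.

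Call $x$ *regular* if $a$ is not a multiple of the first unit vector $\iota$. This excludes only $z(x)=\mathbb E_0z_t/\mathbb E_01$. By Jensen's inequality, every $x$ is regular when the regressors include a variable and its square, as Lee and Yang's do.

### 3.2 Main results

Let $\phi_\sigma$ denote the $N(0,\sigma^2)$ density.

**Proposition 1.** *Let Assumptions 1–5 hold.*

*(a) Uniformly on compact sets of regular $x$, with $d=\sqrt n\,Q(x)$,*
$$\sqrt n\big[\Pr(\hat G^B(x)=1)-\Pr(\hat G(x)=1)\big]=\phi_\sigma(d)\Big(b+\frac{\kappa_J\,d}{2\sigma^2}\Big)+O(n^{-\gamma/10}).\tag{4}$$

*(b) For all $\gamma_1,N>0$, the left side is $O(n^{-N})$ uniformly over all $x$ with $|d|\ge n^{\gamma_1}|z(x)|$.*

Sections 4–6 contain the proof. The consequences for the cost are as follows.

**Proposition 2.** *Let Assumptions 1–5 hold with $X_t$ scalar. Let $X_t$ and $(X_t,Y_{t+1})$ have continuous positive densities $f_X$ and $f_{XY}$. Suppose that the set $\mathcal Z$ of real zeros of $Q$ is nonempty, and that each zero is simple and regular.*

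*(a) $\Delta_n(X_t)=O_p(n^{-N})$ for every $N$.*

*(b) Suppose that $Q(x)$ is the conditional $\alpha$-quantile of $Y_{t+1}$. Then $\Delta_n=O(n^{-1})$ uniformly on compact sets. If $x_n\to x\in\mathcal Z$ and $\sqrt nQ(x_n)\to d$, then*
$$n\Delta_n(x_n)=\frac{f_{XY}(x,0)}{f_X(x)}\,d\,\phi_\sigma(d)\Big(b+\frac{\kappa_J\,d}{2\sigma^2}\Big)+o(1).\tag{5}$$
*The average gain satisfies*
$$n^{3/2}\,\mathbb E\Delta_n(X_t)=\frac12\sum_{x\in\mathcal Z}\frac{f_{XY}(x,0)}{|\dot Q(x)|}\Big(\kappa(x)-\frac{\pi\omega^2(x)\sqrt n}{2J}\Big)+o(1).\tag{6}$$
*In particular, if $J/\sqrt n\to\infty$, bagging strictly lowers the average cost for all large $n$.*

*(c) Whether or not the model is correct,*
$$n\,\mathbb E\Delta_n(X_t)=\sum_{x\in\mathcal Z}\frac{f_X(x)M(x)b(x)}{|\dot Q(x)|}+o(1).\tag{7}$$

**Proof:** Part (a) follows from Proposition 1(b), because $Q(X_t)\ne0$ almost surely.

For the rest, take $\gamma_1=\gamma/30$. The points not covered by Proposition 1(b) either lie within $O(n^{\gamma_1-1/2})$ of $\mathcal Z$, or have $|x|$ larger than a positive power of $n$. The second set has probability $O(n^{-N})$ for every $N$.

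Near each zero, insert (4) into (1) and change variables from $x$ to $d$. This gives (7), since $M$ is continuous. For a correct model, $f_X(x)M(x)=\int_0^{Q(x)}f_{XY}(x,y)\,dy$, which gives the uniform bound and (5). Then (6) follows because $\phi_\sigma$ has mean zero and variance $\sigma^2$. The remainder in (4) contributes $O(n^{2\gamma_1-\gamma/10})=o(1)$. ■

**Remark 1.** Why does the vote work? By (4), it acts on $\sqrt n\,z(x)'(\hat\beta-\beta)$ as a shift of $b/\sqrt n$ together with a variance reduction of $\kappa_J/\sqrt n$. Under a correct model the effects of the shift cancel across the boundary, and the variance reduction remains. That reduction comes from smoothing in the $k-1$ directions that leave the forecast at $x$ unchanged. Indeed, $\kappa$ has the form found by Fernandes, Guerre and Horta (2021) for a Gaussian kernel, here with bandwidth $\tau_t/\sqrt n$.

**Remark 2.** With a single zero, (6) changes sign at $J=\pi\omega^2\sqrt n/(2\kappa)$. Consider a centered Gaussian AR(1) with nonzero coefficient, regressors $(1,Y_t,Y_t^2)$ and $\alpha=1/2$. With $Z$ standard normal, the threshold is
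$$\frac{3\pi^{3/2}\sqrt n}{2\,\mathbb E\big[(3-Z^2)^2|Z|(1+Z^2/3)^{1/2}\big]}\approx1.5\sqrt n .$$

**Remark 3.** Lee and Yang's argument takes the bootstrap distribution to be normal up to $O_p(n^{-1})$. That accuracy fails even for sample quantiles (Singh 1981), and we do not use it. Proposition 2(a) confirms and sharpens their conclusion under our assumptions. By (5), $n^{-1}$ is the exact worst-case order on a neighborhood of $\mathcal Z$ for a correct model and $J=\infty$. For a misspecified model, (4) gives the larger order $n^{-1/2}$ at any zero where $Mb$ stays away from 0.

## 4 Geometry of the Unbagged Predictor

We show that $\hat G=1$ when a score vector falls in a set with a rough, nearly flat boundary. The vote will replace this boundary by its Gaussian average.

### 4.1 Conventions

Let $L=n^{\gamma_0}$ with $\gamma_0>0$ small. A quantity is *negligible* if it is $O(n^{-N})$ for every $N$. We write $Z=\tilde O(r)$ if $|Z|\le L^Cr$ outside an event of negligible probability, simultaneously in all indices and arguments of $Z$. The exponent $C$ does not depend on $\gamma_0$. For example, $W_t=\tilde O(1)$ for $|t|\le2n$. The symbol $c_0$ denotes varying positive constants. All bounds are uniform on the given compact set of $x$.

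The variables we estimate have second moments bounded by powers of $n$. Exceptional events can therefore be dropped from expectations and, by Markov's inequality, from conditional expectations.

A *test function* has $\tilde O(1)$ derivatives of each fixed order, all with negligible tails outside a ball of radius $\tilde O(1)$. The arguments $v,s,y$ below range over balls whose radii are fixed powers of $L$, so large that our test functions are negligible outside them.

Set
$$B=n^{\gamma/9},\qquad\delta=Bn^{-1/2},\qquad\eta=\delta^{1/2},\qquad\varepsilon=n^{-1/2}/B.$$
Our target error is $\tilde O(\varepsilon)$. Assumption 5 gives
$$\max\big\{\eta^{5/2},\ B^3\eta n^{-1/2},\ \ell\delta^2,\ \eta\sqrt{\ell/n}\big\}\le\varepsilon.\tag{8}$$

We use two elementary tools. First, the density of $u_t$ given the past is $\tilde O(1)$ near zero. So two distinct residuals fall in predictable intervals near zero, of lengths $r_1,r_2\ge n^{-3}$, with probability $\tilde O(r_1r_2)$.

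Second, let $g_t=\tilde O(N_0)$ be a fixed function of $W_{t-j},\dots,W_{t+j}$, where $j\ge1$. For $n_1\le n$,
$$\sum_{t\le n_1}(g_t-\mathbb Eg_t)=\tilde O\big((n_1j\,\mathbb Eg_t^2)^{1/2}+jN_0\big).\tag{9}$$
To see this, split the sum into $2j+\lceil L\rceil$ arithmetic progressions. By the coupling lemma of Berbee (1979), each agrees with an independent sequence outside an event of negligible probability. Truncation and Bernstein's inequality then give (9).

Uniformity in parameters follows by a union bound over a net of polynomially small mesh. In our applications the summands are Lipschitz in the parameter, or they jump only across the hyperplanes $z_t'v=\sqrt nu_t$. By (9), only $\tilde O(1)$ of these hyperplanes meet a cell of the net.

### 4.2 Tiles

Call $t$ *near* if $|u_t|\le\delta$, and *far* otherwise. Two near times that share a bootstrap block form a *close pair*. By (9):

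- there are $\tilde O(n\delta)$ near times, and $\tilde O(1)$ of them in any block;
- there are $\tilde O(n\ell\delta^2)$ close pairs;
- $\tilde O(\sqrt n)$ of the hyperplanes meet the ball of $v$;
- block sums of $z_t\psi(u_t)$ are $\tilde O(\sqrt\ell)$.

For far $t$, put $\bar\psi_t=\psi(u_t)$ and $\chi_t=0$. For near $t$, put $\bar\psi_t=\alpha-\frac12$ and $\chi_t(v)=\frac12\operatorname{sign}(z_t'v-\sqrt nu_t)$. Define
$$S=\frac1{\sqrt n}\sum_tz_t\bar\psi_t,\qquad \Psi(v)=\frac1{\sqrt n}\sum_tz_t\chi_t(v),\qquad \mathcal L(v)=\frac1{2\sqrt n}\sum_{t\text{ near}}|z_t'v-\sqrt nu_t|.$$
On the ball, the regression objective at $\beta+v/\sqrt n$ is $\mathcal L(v)-S'v$ plus a constant, and $\Psi(v)\in\partial\mathcal L(v)$.

Let $r(v)=Hv-\Psi(v)$. Taylor's formula for the means and (9) for the fluctuations give
$$S=\tilde O(1),\qquad r(v)=\tilde O(\eta),\qquad r(v_1)-r(v_2)=\tilde O\big(n^{-1/4}|v_1-v_2|^{1/2}+n^{-1/2}\big).\tag{10}$$
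The first two bounds also hold for $S^*$ and $r^*$, by Bernstein's inequality over the $m$ draws. For $r^*$, note that a draw contributes $\tilde O(n^{-1/2})$ to $\Psi^*$ with probability $\tilde O(\ell\delta)$, and otherwise contributes nothing.

By convexity, $\sqrt n(\hat\beta-\beta)$ and $\sqrt n(\hat\beta^*-\beta)$ are therefore $\tilde O(1)$. A majority disagrees with $\mathbf 1(Q(x)>0)$ with at most twice the probability that one vote does. Since $\gamma_0$ is arbitrary, this proves Proposition 1(b). It also reduces (4) to the case
$$c:=-\sqrt nQ(x)=\tilde O(1),$$
which we assume from now on.

Almost surely, the hyperplanes $z_t'v=\sqrt nu_t$ and $z(x)'v=c$ are in general position: any family with a common point has independent normals. Otherwise, in a minimal counterexample, the latest $u_t$ would be a function of the past.

Let $h$ be a set of $k$ near times whose regressor matrix $Z_h$ is invertible, and let $v_h$ be the common point of their hyperplanes. Its *tile* is
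$$\partial\mathcal L(v_h)=\Psi(v_h)+n^{-1/2}\sum_{t\in h}[-\tfrac12,\tfrac12]z_t,$$
of volume $\mathrm{vol}_h=n^{-k/2}|\det Z_h|$. The tiles have disjoint interiors and cover the ball. When $S$ is interior to the tile of $h$, we have $\sqrt n(\hat\beta-\beta)=v_h$. This is the optimality condition of Koenker and Bassett (1978).

Let $A$ be the union of the tiles with $z(x)'v_h>c$, continued outside the ball by the half-space $a's>c$. Then $\hat G=\mathbf 1(S\in A)$ off the tile boundaries.

Write $s=y+\lambda e$, where $\lambda=a's$ and $y=Ps\in a^\perp$. Normalize $dy$ so that $ds=dy\,d\lambda$. Define the displacement of the boundary and its linear version by
$$D(y)=\int\big[\mathbf 1_A(y+\lambda e)-\mathbf 1(\lambda>c)\big]d\lambda,\qquad D_1(y)=a'r(v_y),\qquad v_y=H^{-1}(y+ce).$$
If $s\in\partial\mathcal L(v)$, then
$$v=H^{-1}s+\tilde O(\eta),\qquad z(x)'v=\lambda+a'r(v)+\tilde O(n^{-1/2}).\tag{11}$$
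So $A$ differs from $\{\lambda>c\}$ only where $\lambda-c=\tilde O(\eta)$. In that region (10) gives $a'r(v)=D_1(y)+\tilde O(\eta^{3/2})$.

Thus $A$ lies between two sets $\{\lambda>c-D_1(y)\pm\tilde O(\eta^{3/2})\}$, and $D=D_1+\tilde O(\eta^{3/2})$. Taylor's formula in $\lambda$ and (8) now give, for every test function $g$,
$$\int_Ag-\int_{\lambda>c}g=\int\Big[gD-\tfrac12\dot gD^2\Big]dy+\tilde O(\varepsilon).\tag{12}$$
On the right, $g$ and $\dot g=e'\nabla g$ are evaluated at $y+ce$.

### 4.3 Smoothing the score

Fix an even Schwartz function $K_0$ whose Fourier transform is 1 on the unit ball and vanishes outside the ball of radius 2. Put $K(s)=L^kK_0(Ls)$.

The next proof uses conditioning in the manner of Götze and Hipp (1983), and a small perturbation as in Portnoy (2012). Like De Angelis, Hall and Young (1993), it treats the lattice-valued intercept coordinate separately.

**Lemma 1.** *Let the set $E$ be determined by the near observations. Suppose that it is a union of tiles, or has the form $\{\lambda>F(y)\}$ with the first two derivatives of $F$ being $\tilde O(\eta)$. Then*
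$$\Pr(S\in E)=\mathbb E\int_EK(s-S)\,ds+\tilde O(n^{-1}).$$
*The same holds for $S^*$ under $\Pr^*$ and unions of bootstrap tiles. In both cases tile boundaries have negligible probability.*

**Proof:** *Step 1: a Cramér bound.* Let $|\theta|_\circ$ be the distance from $\theta$ to $2\pi\mathbb Z\iota$, capped at 1. Consider a stretch $W_{t-2p},\dots,W_{t+p}$. Call $w=(W_{t-p},\dots,W_t)$ its core and the other states its margin. The core enters only the observations $(z_j,u_j)$ with $|j-t|\le p$.

Choosing the $Y_j$ successively, we find a point at which $u_t=0$ and the other $2p$ residuals are nonzero. Close to it, choose a ball of margins and two balls $O_\pm$ of cores. Choose them so that all these residuals stay away from zero, $u_t$ has sign $\pm$, and the other signs are fixed. Call the stretch *open* if it falls in this set.

On $O_\pm$, the sum $T=\sum_{|j-t|\le p}z_j\psi(u_j)$ equals a polynomial $T_\pm$, and $T_+-T_-=z_t$. We claim that, given the margin and openness,
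$$|\mathbb Ee^{i\theta'T}|\le1-c_0|\theta|_\circ^2.\tag{13}$$
The conditional density of the core is bounded below on $O_+\cup O_-$. Hence
$$1-|\mathbb Ee^{i\theta'T}|^2\ge c_0\iint\big[1-\cos\theta'(T(w_1)-T(w_2))\big]dw_1dw_2 .$$

For a polynomial $g$ of degree at most $q$, let $\|g\|$ be the norm of its nonconstant coefficients. On a fixed ball, $\iint[1-\cos(g(w_1)-g(w_2))]\ge c_0\min(1,\|g\|^2)$. This follows from Taylor's formula for small $\|g\|$ and from compactness for moderate $\|g\|$. For large $\|g\|$ it follows from the van der Corput bound $|\int e^{ig}|\le C\|g\|^{-1/q}$ (Stein and Wainger 2001).

Write $\theta=(\theta_1,\theta_-)$. By Assumption 3, one of $\theta'T_\pm$ has norm at least $c_0|\theta_-|$. This proves (13) unless $|\theta_-|$ is below a small multiple of $|\theta|_\circ$. In that case take $w_1\in O_+$ and $w_2\in O_-$. The phase is then $\theta_1+O(|\theta_-|)$, and (13) follows again.

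*Step 2: decay of characteristic functions.* Cut the sample into disjoint stretches. Outside a negligible event, at least $c_0n$ are open. Condition on which are open, and on everything except their cores. This fixes the near observations and makes those cores independent. By (13), the conditional characteristic function of $S$ is negligible on
$$\{|\theta_1|\le\pi\sqrt n,\ L\le|\theta|\le n^N\},\quad\text{for each }N.\tag{14}$$

In the bootstrap, condition on which draws contain a near time, and on those draws. Outside a negligible event at least $m/2$ draws remain. They are independent and uniform on the blocks without near times. Let $\hat\varphi$ be the characteristic function of the sum of $z_t\psi(u_t)$ over one such draw.

With probability at least $c_0$, a fixed fraction of the stretches in a population block are open. So (13) gives $|\mathbb Ee^{i\theta'U}|\le1-c_0\min(1,\ell|\theta|_\circ^2)$. If the block is shorter than a stretch, the same bound follows from Step 1, with all the states entering the block as the core.

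By (9), $\hat\varphi(\theta)=\mathbb Ee^{i\theta'U}+\tilde O(\sqrt{\ell\delta})$ for $|\theta|\le n^N$. Choose $C$ so that all block sums are at most $L^C\sqrt\ell$. For $|\theta|_\circ\ge L^{-C}\ell^{-1/2}$ we obtain $|\hat\varphi|\le1-c_0L^{-2C}$.

For smaller $|\theta|_\circ$, use the periodicity of $|\hat\varphi|$ in $\theta_1$ and Taylor's formula. The covariance of a draw is $\ell(\Omega_\ell+o(1))$ by (9), so $|\hat\varphi|\le1-c_0\ell|\theta|_\circ^2$. Raising these bounds to the power $m/2$ gives negligibility on (14) for $S^*$.

*Step 3: inversion.* The remaining argument is the same for $S$ and $S^*$. Conditionally, $S_1$ lies on a lattice of span $n^{-1/2}$. Let $\mu$ be $n^{-1/2}$ times counting measure on that lattice, multiplied by Lebesgue measure in the other coordinates. Let $\tilde f(s)$ be the conditional mean of $K(s-S)$.

Add independent noise, with a smooth density rescaled to radius $n^{-N}$, to the last $k-1$ coordinates. By Fourier inversion and Step 2, the result has $\mu$-density $\tilde f+\tilde O(n^{-N})$.

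There are at most $n^k$ tiles, and their lattice slices are convex. No facet lies in a slice, since each $z_t$ has first coordinate 1. For the second kind of set, regularity of $x$ makes the boundary a graph in some coordinate other than the first, with bounded first and second derivatives. In both cases, the points that the noise can move across the boundary have $\mu$-measure $\tilde O(n^{k-N})$ in the ball. Since $N$ is arbitrary, the conditional probability of $E$ is $\int_E\tilde f\,d\mu$ up to a negligible error.

*Step 4: removing the lattice.* Parametrize a tile by $(\xi_1,\dots,\xi_k)\in[0,1]^k$. Its slices are the sets where $\sum\xi_j$ lies in a given coset of $\mathbb Z$. If all coordinates but one are fixed, the last almost always meets exactly one slice. So $\mu$ and Lebesgue measure give the same integral to any function that omits a coordinate.

Since $k\ge2$, the two measures agree on affine functions. On a tile, $\tilde f$ is affine up to $\tilde O(n^{-1})$. Summing over the ball proves the claim for unions of tiles. A bootstrap tile has integer multiples of the $z_t/\sqrt n$ as edges, so it splits into tiles of the same kind.

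For the second kind of set, the integral of $\tilde f$ over the slice of $E$ at $s_1$ has second derivative $\tilde O(1)$ in $s_1$. The Riemann sum error is again $\tilde O(n^{-1})$. ■

## 5 How the Vote Moves the Boundary

Let $\phi$ be the $N(0,\Omega_\ell)$ density. Our choice of $e$ gives $\phi(y+\lambda e)=\phi_\perp(y)\phi_\omega(\lambda)$, where $\phi_\perp$ is a centered Gaussian density on $a^\perp$. Write $\bar D=\phi_\perp*D$ and $\bar D_1=\phi_\perp*D_1$. Let $\Phi$ be the standard normal distribution function.

**Lemma 2.** *We have $\hat p=\Phi((a'S-c)/\omega)+\tilde O(\eta)$. Where $a'S-c=\tilde O(\eta)$,*
$$\hat p=\tfrac12+\phi_\omega(0)\big[a'S-c+\bar D(PS)+b_1/\sqrt n\big]+\tilde O(\varepsilon).$$

**Proof:** *Step 1: block statistics.* Let $U_i$ and $U_i(v)$ be the sums of $z_t\bar\psi_t$ and of $z_t(\bar\psi_t-\chi_t(v))$ over block $i$. Let $\bar U_t$ be the average of $U_i$ over the $\ell$ blocks containing $t$. Suppose that $F(z_t,\xi)=\tilde O(1)$, and that $F$ is negligible unless $\xi=\tilde O(1)$. Then
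$$n^{-1/2}\sum_tF(z_t,\sqrt nu_t)\bar U_t=\mathbb E_0\Big[V_t\int F(z_t,\xi)\,d\xi\Big]+\tilde O(\sqrt{\ell\delta}).\tag{15}$$

For the fluctuation in (15), write the sum as $\ell^{-1}\sum_iU_i\sum_{t\in\text{block }i}F(z_t,\sqrt nu_t)$. Each term is $\tilde O(\sqrt\ell)$ and has second moment $\tilde O(\ell^2n^{-1/2})$. So (9) gives the stated error. The blocks that wrap around the circle contribute only $\tilde O(\sqrt{\ell/n})$.

For the mean, note that $\bar U_t=V_t^{(t)}+\tilde O(n^{-1/2})$ when $u_t=\tilde O(n^{-1/2})$, unless another residual within distance $\ell$ is $\tilde O(\delta)$. That exception contributes $\tilde O(\ell\delta)$. Integrating out $Y_t$ proves (15).

Put $\hat\Omega(v)=(n\ell)^{-1}\sum_iU_i(v)U_i(v)'$. We have $\chi_t^2=\frac14$ for all but at most $k$ near times, and other products of two $\chi$'s come from close pairs. Therefore
$$\hat\Omega(v_1)-\hat\Omega(v_2)=-\frac1n\sum_t\big[\chi_t(v_1)-\chi_t(v_2)\big](z_t\bar U_t'+\bar U_tz_t')+\tilde O(\ell\delta^2).$$
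By (15), this equals $n^{-1/2}\dot\Omega[v_1-v_2]+\tilde O(\varepsilon)$, where
$$\dot\Omega[v]=-\mathbb E_0\big[(z_t'v)(z_tV_t'+V_tz_t')\big].$$
Applying (9) at $v=0$ now gives $\hat\Omega(v)=\Omega_\ell+\tilde O(\sqrt{\ell/n})$.

Similarly, $(n\ell)^{-1}\sum_i(\theta'U_i(v))^3=\Gamma(\theta)+\tilde O(\ell/\sqrt n)$ for $|\theta|\le2L$. Here we use (9) at $v=0$. Changing $v$ alters a fraction $\tilde O(\ell/\sqrt n)$ of the block sums, each by $\tilde O(1)$.

*Step 2: one tile.* Let $w_t$ be the bootstrap multiplicity of observation $t$, and put $w_h=\prod_{t\in h}w_t$. The bootstrap tile at $v_h$ has center $\Psi^*(v_h)$ and volume $w_h\mathrm{vol}_h$. Since $w_t=\tilde O(1)$, Lemma 1 and the midpoint rule give
$$\hat p=\sum_{h:\,z(x)'v_h>c}\mathrm{vol}_h\;\mathbb E^*\big[w_hK(S^*-\Psi^*(v_h))\big]+\tilde O(n^{-1}).$$
Sets $h$ containing a close pair have total volume $\tilde O(\ell\delta^2)$, so they may be dropped or restored freely.

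For any other $h$, expand $w_h$ as a sum over $k$ distinct draws. Weighting by $w_h$ then has two effects. It multiplies the expectation by $m(m-1)\cdots(m-k+1)(\ell/n)^k=1+O(\ell/n)$. It also replaces $k$ draws by uniform blocks through the members of $h$.

Since $\chi_t(v_h)=0$ for $t\in h$, the block through $t$ has mean sum $\bar U_t$, unless $t$ belongs to a close pair. In that case the mean changes by $\tilde O(1)$. The affected sets $h$ have total volume $\tilde O(\sqrt n\,\ell\delta^2)$. Ignoring the change thus costs $\tilde O(\ell\delta^2)$ in $\hat p$.

Now expand the logarithm of the characteristic function for $|\theta|\le2L$. Keep three cumulants of the $m-k$ ordinary draws and the means of the other $k$. The remainder is $\tilde O(\ell/n)$, and so is the effect of using uncentered moments.

Let $v_0=H^{-1}S$, and let $\hat\phi$ be the $N(0,\hat\Omega(v_0))$ density. By Step 1 and Fourier inversion, the expectation in the sum may be replaced, at total cost $\tilde O(\varepsilon)$, by
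$$\hat\phi+\frac1{\sqrt n}\Big[\tfrac16\Gamma(\nabla)\phi+\tfrac12\operatorname{tr}\big(\dot\Omega[v_h-v_0]\nabla^2\phi\big)+\sum_{t\in h}\bar U_t'\nabla\phi\Big],\tag{16}$$
with all functions evaluated at $S-\Psi(v_h)$.

*Step 3: the leading term.* By the midpoint rule, the first term of (16) sums to $\int_A\hat\phi(s-S)\,ds+\tilde O(n^{-1})$. The other terms, and $\hat\phi-\phi$, are $\tilde O(\sqrt{\ell/n})=\tilde O(\eta)$. This proves the first claim.

From now on let $a'S-c=\tilde O(\eta)$. Both $\hat\phi$ and $\phi$ give mass $\frac12$ to a half-space through the origin. Replacing $\hat\phi$ by $\phi$ therefore costs only $\tilde O(\eta\sqrt{\ell/n})$. By (12), the leading term is
$$\tfrac12+\phi_\omega(0)\big[a'S-c+\bar D(PS)\big]+\tilde O(\varepsilon).$$

*Step 4: the corrections.* Integration by parts gives, for fixed vectors $\theta,z,V$,
$$\int_{a's>0}(\Gamma(\nabla)\phi)(-s)\,ds=-\phi_\omega(0)\frac{\Gamma(a)}{\omega^2},\qquad \int_{a's>0}(\nabla\phi)(-s)\,ds=\phi_\omega(0)a,$$
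$$\int_{a's>0}(\theta's)\,z'\nabla^2\phi(s)V\,ds=\phi_\omega(0)\big[(\theta'z)(a'V)+(a'z)\theta'PV\big].$$
Put $b_0=\mathbb E_0[(z_t'H^{-1}z_t)\,a'V_t]$. By (11), the first two terms in the bracket of (16) sum to $\phi_\omega(0)(b_1-b_0)+\tilde O(\eta)$.

For the third term, call the union of the tiles with $t\in h$ the *zone* of $t$. Almost every line parallel to $z_t$ meets exactly one tile of this zone. Indeed, by Lagrange's condition, the corresponding vertex minimizes $\mathcal L(v)-s'v$ on the hyperplane $z_t'v=\sqrt nu_t$. This minimizer depends only on the line and is unique for almost every line. The line crosses that tile in a translate of $[0,n^{-1/2}]z_t$.

Project the zone along $z_t$ onto the hyperplane $z_t'H^{-1}s=\sqrt nu_t$. By (11), each point moves by $\tilde O(\eta)$. With $\delta_0$ denoting the Dirac measure, Lebesgue measure on the zone becomes
$$n^{-1/2}(z_t'H^{-1}z_t)\,\delta_0(z_t'H^{-1}s-\sqrt nu_t)\,ds.$$

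Replace $\mathbf 1_A(s)\nabla\phi(S-s)$ by the value of $\mathbf 1(a's>c)\nabla\phi(S-s)$ at the projected point. The change is $\tilde O(\eta)$ outside a slab of width $\tilde O(\eta)$. Almost every point lies in exactly $k$ zones, and $\bar U_t=\tilde O(\sqrt\ell)$. So the total error is $\tilde O(\eta\sqrt\ell)$.

The resulting sum over $t$ has the form (15), uniformly in $S$. It equals $\phi_\omega(0)b_0+\tilde O(\eta\sqrt\ell)$. Adding the three terms and using (8) completes the proof. ■

## 6 Evaluating the Vote

**Lemma 3.** *Let $g(y)=K_1(y+ce-S)$, where $K_1$ is $K$ or $e'\nabla K$. Then*
$$\text{(a)}\quad\mathbb E\int g\,(D^2-\bar D^2)\,dy=\frac{\kappa}{\sqrt n}\,\mathbb E\int g\,dy+\tilde O(\varepsilon),$$
$$\text{(b)}\quad\mathbb E\int g\,(\bar D-D)\,dy=\frac{b_2}{\sqrt n}\,\mathbb E\int g\,dy+\tilde O(\varepsilon).$$

**Proof:** *Step 1: conditional independence.* Call a near time $t\in\{1,\dots,n\}$ *free* if no other time within distance $p$ is near, wherever $Y_t$ is placed in $z_t'\beta+[-\delta,\delta]$. Call the other near times *fixed*. A fixed time has a neighbor whose residual is $\tilde O(\delta)$. By (9), there are $\tilde O(B^2)$ fixed times.

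Let $\mathcal F$ record the set of free times and all coordinates except the free $Y_t$. Moving a free $Y_t$ within its interval changes neither the near set nor the free set. No transition density involves two free times. Hence, given $\mathcal F$, the free $u_t$ are independent, with densities $(2\delta)^{-1}(1+\tilde O(\delta))$ on $[-\delta,\delta]$. The near $z_t$ and the fixed $u_t$ are $\mathcal F$-measurable.

Setting all free $u_t$ to zero changes no $\bar\psi_j$, and it changes $S$ by $\tilde O(B^2n^{-1/2})$. By (8), we may therefore treat $g$ as $\mathcal F$-measurable in Steps 2–4, at a cost of $\tilde O(\varepsilon)$. For $F$ of polynomial growth, (9) also gives
$$\sum_{t\text{ free}}F(z_t)=2n\delta\,\big[\mathbb E_0F(z_t)+\tilde O(\eta/B)\big].\tag{17}$$

For free $t$, $\mathbb E_{\mathcal F}\chi_t(v)=z_t'v/(2B)+\tilde O(\delta)$, and its gradient is $z_t(1+\tilde O(\delta))/(2B)$. By (17), $\mathbb E_{\mathcal F}r$ is therefore the sum of two parts:

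- a smooth part, whose value and gradient are $\tilde O(\eta/B)$;
- a part of size $\tilde O(B^2n^{-1/2})$, which is locally constant off the hyperplanes of the fixed times.

In particular $\mathbb E_{\mathcal F}r=\tilde O(\eta/B)$. Note that $(\eta/B)^2=\varepsilon$.

*Step 2: proof of (a).* For free $t$,
$$\operatorname{Cov}_{\mathcal F}(\chi_t(v_1),\chi_t(v_2))=\frac14-\frac{|z_t'(v_1-v_2)|}{4B}+\tilde O(B^{-2}).$$
Put $\Sigma=(4n)^{-1}\sum_{\text{free}}z_tz_t'$, which is $\tilde O(\eta^2)$. Step 1 gives
$$\mathbb E_{\mathcal F}D_1(y_1)D_1(y_2)=a'\Sigma a-\frac1{2\sqrt n}\mathbb E_0\big[(a'z_t)^2|z_t'H^{-1}(y_1-y_2)|\big]+\tilde O(\varepsilon).$$
If $y_1,y_2$ are independent with density $\phi_\perp$, then $z_t'H^{-1}(y_1-y_2)$ is $N(0,2\tau_t^2)$. Its mean absolute value is $2\tau_t/\sqrt\pi$. Hence $\mathbb E_{\mathcal F}(D_1^2-\bar D_1^2)=\kappa/\sqrt n+\tilde O(\varepsilon)$. Replacing $D_1$ by $D$ costs $\tilde O(\eta^{5/2})$, which proves (a).

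*Step 3: the mean of the set $A$.* For (b), the pathwise bound on $D-D_1$ is too weak, and we compute the conditional mean directly. Let $g_0(y)$ be an $\mathcal F$-measurable test function. Put $\tilde g(s)=g_0(y)\vartheta(\lambda-c)$, where $\vartheta$ is a fixed smooth function with compact support that equals 1 near 0.

Temporarily replace the sign in each $\chi_t$ by a smooth, odd, nondecreasing ramp. Let $\dot\chi_t\ge0$ be the derivative of $\chi_t$ with respect to $z_t'v$. Then $\Psi$ is the gradient of a smooth convex function. By change of variables and the Cauchy–Binet formula, the integral of $\tilde g$ over the image of $\{z(x)'v>c\}$ is
$$\int_{z(x)'v>c}\tilde g(\Psi(v))\;n^{-k/2}\sum_h(\det Z_h)^2\prod_{t\in h}\dot\chi_t(v)\,dv.$$

Apply $\mathbb E_{\mathcal F}$ to each term. Under the law weighted by $\prod_{t\in h}\dot\chi_t$, the summands of $\Psi(v)$ remain independent. Only the free members of $h$ change their law. As the ramp width tends to zero, their $\chi_t$ become uniform on $[-\frac12,\frac12]$, so their means change by $\tilde O(1/B)$.

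Under the weighted law, $\Psi(v)$ thus has mean $\mathbb E_{\mathcal F}\Psi(v)+\tilde O(\varepsilon)$ and covariance $\Sigma+\tilde O(\varepsilon)$. Its third absolute central moment is $\tilde O(\eta^3)$. By Taylor's formula, the weighted mean of $\tilde g(\Psi(v))$ is
$$\big(\tilde g+\tfrac12\operatorname{tr}\Sigma\nabla^2\tilde g\big)\big(\mathbb E_{\mathcal F}\Psi(v)\big)+\tilde O(\varepsilon),$$
uniformly in $h$.

By independence and Cauchy–Binet, the nonnegative weights sum to $\det\nabla\mathbb E_{\mathcal F}\Psi(v)$. Its integral over the ball is $\tilde O(1)$. Change variables back and let the ramp width tend to zero. The images converge almost everywhere, by general position and convergence of unique minimizers. We obtain
$$\mathbb E_{\mathcal F}\int_A\tilde g=\int_{A_{\mathcal F}}\big(\tilde g+\tfrac12\operatorname{tr}\Sigma\nabla^2\tilde g\big)+\tilde O(\varepsilon),$$
where $A_{\mathcal F}$ is the image of $\{z(x)'v>c\}$ under $\partial\,\mathbb E_{\mathcal F}\mathcal L$.

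In the trace term we may replace $A_{\mathcal F}$ by $\{\lambda>c\}$, at a cost of $\tilde O(\eta^3)$. That integral is zero, since derivatives in $y$ integrate to zero and $\int_0^\infty\ddot\vartheta=0$. With $D_{\mathcal F}$ the displacement of $A_{\mathcal F}$, this shows
$$\mathbb E_{\mathcal F}\int g_0D\,dy=\int g_0D_{\mathcal F}\,dy+\tilde O(\varepsilon).\tag{18}$$

*Step 4: linearization.* Repeat the argument following (11) for $\mathbb E_{\mathcal F}\mathcal L$. Only points $v=v_y+\tilde O(\eta/B)$ matter.

Suppose first that no hyperplane of a fixed time passes within $\tilde O(\eta)$ of $v_y$. Then the subdifferential is single-valued there, so the $n^{-1/2}$ error in (11) is absent. Step 1 gives $D_{\mathcal F}(y)=\mathbb E_{\mathcal F}D_1(y)+\tilde O(\varepsilon)$.

Otherwise the error is $\tilde O(B^2n^{-1/2})$. For each $y$, this case has probability $\tilde O(n\cdot\eta n^{-1/2}\cdot\delta)=\tilde O(B\eta)$. By (8), its expected contribution is $\tilde O(\varepsilon)$.

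Taking $g_0=\phi_\perp*g-g$ in (18), we may therefore replace $D$ by $D_1$ in (b).

*Step 5: the linear term.* We return to the original $g$. Let $\zeta=H^{-1}y_1$, where $y_1$ has density $\phi_\perp$. Then
$$\bar D_1(y)-D_1(y)=n^{-1/2}\sum_t(a'z_t)\big[\chi_t(v_y)-\mathbb E_\zeta\chi_t(v_y+\zeta)\big].$$
The $t$-th bracket is negligible unless $u_t=\tilde O(n^{-1/2})$. In that case $S-S^{(t)}=\tilde O(n^{-1})$, unless one of the next $p$ residuals is $\tilde O(\delta)$, when it is $\tilde O(n^{-1/2})$. Replacing $g$ by $g^{(t)}$ in the $t$-th term thus has total expected cost $\tilde O(\delta n^{-1/2})$.

We can now integrate out $Y_t$. Since $z_t'\zeta$ is $N(0,\tau_t^2)$, the bracket has conditional mean
$$-\frac{\dot f_t(0)\tau_t^2}{2n}+\tilde O(n^{-3/2}).$$
Restore $g$ at a cost of $\tilde O(n^{-1})$. By (9), $-\frac1{2n}\sum_t\dot f_t(0)(a'z_t)\tau_t^2=b_2+\tilde O(n^{-1/2})$. This proves (b). ■

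**Proof of Proposition 1:** Part (b) was proved in Section 4.2. For (a), let $\xi_J$ be the median of $J$ independent uniform variables on $[0,1]$, independent of the data, and let $\xi_\infty=\frac12$. Given the data, $\hat G^B$ has the law of $\mathbf 1(\hat p>\xi_J)$. Put $\nu=(\xi_J-\frac12)/\phi_\omega(0)$. Then
$$\nu=\tilde O(n^{-1/4}),\qquad\mathbb E\nu=0,\qquad\mathbb E\nu^2=\frac{\pi\omega^2}{2(J+2)}=\frac{\pi\omega^2}{2J}+O(n^{-1}).$$

Let $D^B=\bar D+b_1/\sqrt n-\nu$. Outside a negligible event, Lemma 2 places the vote between the indicators of
$$a'S>c-D^B(PS)\pm\tilde O(\varepsilon).$$
Its second claim applies in a band $|a'S-c|\le L^C\eta$. Outside that band, for $C$ large, its first claim shows that the vote follows the sign of $a'S-c$, as do both indicators.

Condition on $\nu$ and apply Lemma 1 to these two sets and to $A$. Expand the integrals as in (12), with $g=K(y+ce-S)$ and $\dot g=e'\nabla K(y+ce-S)$. This gives
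$$\Pr(\hat G^B=1)-\Pr(\hat G=1)=\mathbb E\int\Big[g\,(D^B-D)+\tfrac12\dot g\,\big(D^2-(D^B)^2\big)\Big]dy+\tilde O(\varepsilon).$$
By Lemma 3 and the moments of $\nu$, the right side is
$$n^{-1/2}\big[b\,q_n(c)+\tfrac12\kappa_J\,\dot q_n(c)\big]+\tilde O(\varepsilon),$$
where, with $\hat K$ the Fourier transform of $K$,
$$q_n(c)=\mathbb E\int g\,dy=\frac1{2\pi}\int\hat K(\xi a)\,e^{-i\xi c}\,\mathbb Ee^{i\xi a'S}\,d\xi .$$

By (10), $S=n^{-1/2}\sum z_t\psi(u_t)+\tilde O(\eta)$. Split this sum into blocks of length about $\sqrt n$, separated by gaps of length about $L$. The gaps contribute $\tilde O(n^{-1/4})$. Coupling and a third-order Taylor bound then give $\mathbb Ee^{i\xi a'S}=e^{-\sigma^2\xi^2/2}+\tilde O(\eta)$ for $\xi=O(L)$.

Hence $q_n=\phi_\sigma+\tilde O(\eta)$ and $\dot q_n=\dot\phi_\sigma+\tilde O(\eta)$. Finally $c=-d$, and $\sqrt n\,L^C\varepsilon\le n^{-\gamma/10}$ for small $\gamma_0$. This proves (4). ■

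## 7 Conclusions

A majority vote leaves a sign forecast binary, but it smooths the boundary that determines the forecast. For a correctly specified quantile model, this lowers the average cost at the exact order $n^{-3/2}$. The simulation noise of $J$ votes raises it at order $(nJ)^{-1}$, so the number of votes must grow at least like $\sqrt n$ for bagging to pay. Under misspecification, the shift $b$ gives an effect of order $n^{-1}$. We have not treated heavy-tailed series or data-dependent voting weights.
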